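# Chunking Is Near-Optimal: The Budget–Authenticity–Reasoning Frontier of LLM Services on Every Knowledge Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** An LLM service can memorize facts, precompute an index, and read that index at inference time. We determine the resulting trade-off among retrieval budget, authenticity and reasoning depth for every Markov reasoning process over independent facts. Up to a polylogarithmic factor in the budget, any service with a polynomial-size index is matched by one that stores facts verbatim and abstains when it lacks one. For walks on a knowledge graph, one copy of each fact suffices. We also identify when the BAR trade-off is unavoidable. With a linear-size index, authentic $k$-step reasoning on a graph family costs $\Omega(k)$ calls at every page size if and only if the family is not hyperfinite.

## 1 Introduction

A retrieval-augmented large language model (LLM) draws on two memories: its weights, which are always available, and an external index, which it reads one page at a time. Zhou et al. (2025) assess such a service by its inference **budget**, its factual **authenticity** and its **reasoning** ability. Their BAR conjecture says that at most two of these can be had together.

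Their proof adds an assumed retrieval cost to a token cost that is linear in the input length. The token cost alone exceeds any fixed budget, so the argument does not establish an interaction between authenticity and reasoning. It also leaves open how much a better index could save. We charge only for retrieval, so every lower bound below comes from the need to reason over true facts.

### 1.1 Earlier Results on LLM Service Design Trade-offs

- **Budget vs. Authenticity:** Bounded weights cannot recall arbitrarily many independent facts (Houliston et al., 2025; Wang et al., 2026). Mainen (2026) separates indexed from sequential lookup. These bounds concern one lookup at a time, whereas a single page may serve many reasoning steps.

- **Authenticity vs. Reasoning:** Ravfogel et al. (2026) trade parameters against embedding size for multi-hop recall without retrieval. Practical systems move some reasoning into the index by storing summaries or derived facts (Edge et al., 2024; Bao & Shi, 2026). A general lower bound must therefore allow pages to hold arbitrary functions of the data.

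- **Reasoning vs. Budget:** Page layouts have been studied for Markov access patterns (Tsangaris & Naughton, 1991), graph traversal (Nodine et al., 1993) and general workloads (Hellerstein et al., 2002). This is the closest earlier work. It assumes that records are indivisible, which is a real restriction in other external-memory problems (Iacono & Pătraşcu, 2012). The cell-probe model (Yao, 1981) drops the assumption. In that model, Panigrahy et al. (2010) derive near-neighbor lower bounds from expansion.

### 1.2 Research Question

Given a knowledge graph and a reasoning workload, what is the best that any service can do, and when must it give up one of the three properties?

Theorem 1 answers the first question, workload by workload, by removing the indivisibility assumption at polylogarithmic cost. Theorem 2 bounds the attainable reasoning depth by a Laplacian eigenvalue. Theorem 3 turns that bound into an exact criterion for the second question.

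## 2 Methodology

### 2.1 Preliminaries

Logarithms and entropies are in base 2, $\|\cdot\|$ is the Euclidean norm, and $O(\cdot)$ hides absolute constants unless stated otherwise. Three premises define the model.

**Premise A1 (Reasoning follows a Markov process over facts).** The knowledge base $x=(x_1,\dots,x_n)$ consists of $n\ge2$ independent uniform strings of $w\ge\log n$ bits.

A *reasoning process* of depth $k\ge2$ is a Markov chain $X=(X_0,\dots,X_{k-1})$ on a finite set $\Omega$, independent of $x$. Its transitions may depend on time. Each state $v$ uses a fact $\varphi(v)\in[n]$, and we put $R(X)=\{\varphi(X_i):0\le i<k\}$. A state may include the reasoner's working memory.

A *graph walk* is the case where $\Omega=[n]$, $\varphi$ is the identity, and $X$ is stationary with transition matrix $P$ and a stationary law of full support. Reversibility is not required. We write $\operatorname{hit}(S)$ for the probability that the walk visits $S$. The walk is *uniform* if its stationary law is uniform.

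**Premise A2 (Authenticity is measured on the final answer).** A question is $Q=(X,a)$, where $a=(a_e)_{e\in R(X)}$ consists of fresh uniform $w$-bit masks. Its answer is the bit
$$y=\bigoplus_{e\in R(X)}\langle a_e,x_e\rangle .$$
Let $p$ be the service's output distribution. As in Zhou et al., the loss is the KL divergence from the truth, which we average over $x$ and $Q$:
$$\mathcal L_{\rm auth}=\mathbb E\ln\frac1{p(y)}\ \ge\ \Pr[\text{error}].$$
Our lower bounds use only the error probability. They therefore also apply to the worst-case loss, and to services that must report every fact on the path.

**Premise A3 (The budget counts page reads).** A service has $W$ bits of weights and an index of $s$ pages of $Bw$ bits each, where $s,B\ge1$ are integers. Both are arbitrary functions of $x$ and of random coins, and both may be tailored to the process. The index has *redundancy* $r$ if $sB\le rn$.

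Given $Q$, the service reads its weights and coins for free, reads pages adaptively, and computes without limit. It has *budget* $t\ge1$ if its expected number of page reads, or calls, is at most $t$.

A service is *verbatim* if its weights and pages hold the values of fixed sets of facts, and it answers exactly when it has obtained all of $R(X)$. Otherwise it abstains, which we score as a fair coin with loss $\ln2$.

### 2.2 Formalism

#### 2.2.1 Lemma 1 (Partial knowledge rounds to whole facts)

A nonempty set $S$ of knowledge bases is *$(F,\gamma)$-dense* if $x_F$ is constant on $S$ and a uniform $x\in S$ satisfies $\Pr[x_J=u]\le2^{-\gamma w|J|}$ for all $J\subseteq[n]\setminus F$ and all $u$. The following is the density-restoring partition of Göös et al. (2017). Its use for weights parallels presampling (Coretti et al., 2018).

*Let $S$ be $(F,\gamma)$-dense and let $\emptyset\ne S'\subseteq S$. Then $S'$ has a partition in which each part is $(F\cup A,\gamma-0.1)$-dense for some $A$. The part containing a uniform element of $S'$ satisfies*
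$$\mathbb E|A|\le\frac{10}{w}\Big(\log\frac{|S|}{|S'|}+2\Big).$$

*Proof.* Let $T\subseteq S'$ be the elements not yet assigned. Choose an inclusion-maximal $A\subseteq[n]\setminus F$ for which some $u$ has $\Pr_{x\in T}[x_A=u]\ge2^{-(\gamma-0.1)w|A|}$. The empty set qualifies, so $A$ exists. Make $\{x\in T:x_A=u\}$ the next part. It is dense by maximality.

Density of $S$ gives $2^{-(\gamma-0.1)w|A|}|T|\le2^{-\gamma w|A|}|S|$, so $|A|\le(10/w)\log(|S|/|T|)$. Over the elements of $S'$, the average of $\log(|S'|/|T|)$ at the time of assignment is at most $\int_0^1\log(1/u)\,du<2$. ∎

#### 2.2.2 Lemma 2 (Authenticity requires the facts on the path)

Fix a deterministic service. A finite random variable $Z$ is a *record* for $Q$ if, conditionally on $Z$:

- $x$ is independent of $Q$ and uniform on an $(F(Z),0.8)$-dense set;
- the output is determined by $Q$.

*Suppose that $Z$ is a record, $I(Q;Z)\le\kappa$, and the error probability is at most $\varepsilon$. Then there is a set $J=J(Z,X)$ with*
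$$\Pr[R(X)\not\subseteq F(Z)\cup J]\le8\varepsilon,\qquad \mathbb E|J|\le\frac{5(\kappa+1)}w,\qquad H(J)\le11(\kappa+1).$$

*Proof.* We use the inner-product extractor argument of Chor & Goldreich (1988). Condition on $(Z,X)$ and put $J^*=R(X)\setminus F(Z)$. Let $\mu$ be the conditional law of $a$, and let $d$ be its KL divergence from uniform. Then $\mathbb E d=I(a;Z\mid X)\le\kappa$.

Let $b(a)=|\mathbb E_x(-1)^y|$. By Parseval's identity, the uniform average of $b^2$ is the collision probability of $x_{J^*}$, which is at most $2^{-0.8w|J^*|}$.

Suppose that $0.8w|J^*|\ge2d+4$. Then $\{b>1/2\}$ has uniform measure at most $2^{-2d-2}$. Data processing gives $d\ge(2d+2)\,\mu\{b>1/2\}-1$, so $\mu\{b>1/2\}\le1/2$. When $b(a)\le1/2$, any fixed output is wrong with probability at least $1/4$. The conditional error is thus at least $1/8$, so this case has probability at most $8\varepsilon$.

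Set $J=\emptyset$ in this case and $J=J^*$ otherwise. Then $\mathbb E|J|\le(2\kappa+4)/(0.8w)$. Listing $J$ with continuation bits gives $H(J)\le1+(w+1)\mathbb E|J|$. ∎

#### 2.2.3 Lemma 3 (The budget bounds the evidence)

Put $L=\log(2nks)$.

*Suppose that a service has $W$ bits of weights, budget $t$ and error at most $\varepsilon$. Then there are a fixed set $F_0\subseteq[n]$ and a random set $A\subseteq[n]$, jointly distributed with $X$, such that*
$$|F_0|=O(W/w),\qquad I(X;A)=O(tL),\qquad \mathbb E|A|=O(tBL),$$
*and the event $\mathsf{miss}=\{R(X)\not\subseteq F_0\cup A\}$ has probability at most $32\varepsilon$.*

*Proof.* **Weights.** The set of all knowledge bases is $(\emptyset,1)$-dense. For each value of the coins, split it according to the weights and refine each class by Lemma 1. The part containing $x$ is $(F_0,0.9)$-dense, with $\mathbb E|F_0|\le10(W+2)/w$. If $W=0$, then $F_0=\emptyset$.

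By Markov's inequality, we can fix the coins and a part $S$ for which $|F_0|=O(W/w)$, the expected number of calls is at most $4t$, and the error is at most $4\varepsilon$. From now on $x$ is uniform on $S$.

**Calls.** Let $\Pi$ be the sequence of addresses and contents read. The pairs $(x,Q)$ that produce a given $\Pi$ form a product set $S_\Pi\times\mathcal Q_\Pi$. Given $Q$, the contents are a prefix-free code for $\Pi$. Hence
$$\mathbb E\log(|S|/|S_\Pi|)=H(\Pi\mid Q)\le4tBw.$$
Apply Lemma 1 to $S_\Pi\subseteq S$, and let $Z$ consist of $\Pi$ and the part containing $x$. This is a record with $F(Z)=F_0\cup A'$ and $\mathbb E|A'|\le40tB+20$.

Given $x$, the addresses determine $Z$. Since $Q$ is independent of $x$, we have $I(Q;Z)\le H(Z\mid x)=O(tL)$. Take $J$ from Lemma 2 and put $A=A'\cup J$. All the claims follow, using $I(X;A)\le I(X;Z)+H(J)$. ∎

#### 2.2.4 Lemma 4 (Reasoning changes the evidence slowly)

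The set $A$ may depend on the whole path, so its possible values are too numerous to store. We will instead store what a single state predicts about $A$. The next lemma controls how these predictions move.

*Let $Z$ be a finite random variable and $E$ an event, both jointly distributed with $X$. Put $\nu_i=\operatorname{Law}(Z\mid X_i)$ and $p_i=\Pr[E\mid X_i]$. For any increasing sequence of times $(i_j)$:*

1. $\sum_j\mathbb E\|\sqrt{\nu_{i_j}}-\sqrt{\nu_{i_{j-1}}}\|^2\le4I(X;Z)$.
2. $\sum_j\mathbb E(p_{i_j}-p_{i_{j-1}})^2\le4\Pr[E]$.
3. $\mathbb E\max_ip_i^2\le16\Pr[E]$.

*For a graph walk, put $\bar\nu_v=\frac1k\sum_i\operatorname{Law}(Z\mid X_i=v)$ and $\bar p_E(v)=\frac1k\sum_i\Pr[E\mid X_i=v]$. Then:*

4. $\mathbb E\|\sqrt{\bar\nu_{X_0}}-\sqrt{\bar\nu_{X_h}}\|^2\le(4I(X;Z)+2)\,h/k$ *for* $1\le h<k$.
5. $\operatorname{hit}(\{v:\bar p_E(v)\ge1/4\})\le512\Pr[E]$.

*Proof.* Put $Y_j=X_{i_j}$. This sequence and its reversal are Markov chains.

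(1) The Markov property gives
$$I(Y_j;Z\mid Y_{j-1})=H(Y_j\mid Y_{<j})-H(Y_j\mid Y_{j-1},Z)\le I(Y_j;Z\mid Y_{<j}).$$
These terms sum to at most $I(X;Z)$. Let $\nu'_j=\operatorname{Law}(Z\mid Y_{j-1},Y_j)$. Since $\|\sqrt\mu-\sqrt{\mu'}\|^2\le D_{\rm KL}(\mu\|\mu')$,
$$\sum_j\mathbb E\big\|\sqrt{\nu'_j}-\sqrt{\nu_{i_{j-1}}}\big\|^2\le I(X;Z).$$
Reversal gives the same bound with $\nu_{i_j}$ in place of $\nu_{i_{j-1}}$. Combine the two using $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$.

(2) Let $N_j=\Pr[E\mid Y_{\le j}]$ and $p'_j=\Pr[E\mid Y_{j-1},Y_j]$. By the Markov property,
$$p'_j-p_{i_{j-1}}=\mathbb E[N_j-N_{j-1}\mid Y_{j-1},Y_j].$$
Jensen's inequality and orthogonality of martingale increments give $\sum_j\mathbb E(p'_j-p_{i_{j-1}})^2\le\Pr[E]$. Reverse and combine as before.

(3) We condition twice, as in Rota (1962). Let $N^*=\max_i\Pr[E\mid X_{\le i}]$. The Markov property gives
$$p_i=\mathbb E\big[\Pr[E\mid X_{\le i}]\ \big|\ X_{\ge i}\big]\le\mathbb E[N^*\mid X_{\ge i}].$$
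Apply Doob's $L^2$ maximal inequality once backward and once forward. Each application costs a factor of 4.

(4) The function $\|\sqrt\mu-\sqrt{\mu'}\|^2$ is jointly convex. Pair term $i$ of $\bar\nu_{X_0}$ with term $(i+h)\bmod k$ of $\bar\nu_{X_h}$. The $h$ pairs that wrap around contribute at most 2 each. In the other pairs, stationarity lets us replace $(X_0,X_h)$ by $(X_i,X_{i+h})$. They form at most $h$ arithmetic progressions, and (1) applies to each. Divide the total by $k$.

(5) Put $g_i(v)=\Pr[E\mid X_i=v]$ and extend $X$ to a two-sided stationary chain. For every $0\le j<k$,
$$\bar p_E(X_j)^2\le\frac1k\sum_ig_i(X_j)^2\le\frac1k\sum_{|b|<k}\max_i g_i(X_{b+i})^2 .$$
By (3), the right side has expectation at most $32\Pr[E]$. Apply Markov's inequality. ∎

#### 2.2.5 Lemma 5 (A small index forces many small eigenvalues)

For a uniform graph walk and $U\subseteq[n]$, define
$$\mathcal D_U(g)=\tfrac12\sum_{u,v\in U}P(u,v)\,(g(u)-g(v))^2 .$$
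Let $0=\lambda_1(U)\le\lambda_2(U)\le\cdots$ be the eigenvalues of this form on $\mathbb R^U$. Thus $\lambda_j:=\lambda_j([n])$ are the eigenvalues of $\mathrm{Id}-(P+P^\top)/2$.

*For every $\eta\in(0,1]$ there are $\delta\in(0,1)$ and $C>0$ with the following property. Suppose that a service has budget $t$, redundancy $r\in[2,n]$, weights $W\le\delta nw$ and error at most $\delta$. Suppose also that $M=\lfloor\delta n/(tB)\rfloor\ge1$. Then every $U$ with $|U|\ge\eta n$ satisfies*
$$\lambda_{M+1}(U)\le\frac{Ct\log r}{k}.$$

*Proof.* Choose $\delta$ so that $\delta':=60\delta\log(4/\delta)\le(\eta/13)^4$. Fix coins for which the expected number of calls is at most $3t$ and the error is at most $3\delta$.

**One record for many questions.** Following the batching idea of Pătraşcu & Thorup (2006), run $M$ independent questions $Q^1,\dots,Q^M$, with paths $X^1,\dots,X^M$. Let $\Pi$ consist of the weights, the unordered set $D$ of all pages read, and their contents. The inputs producing a given $\Pi$ again form a product set, and
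$$H(\Pi\mid Q^1,\dots,Q^M)\le W+3MtBw\le4\delta nw.$$
Refine by Lemma 1, taking $S$ to be all knowledge bases. This gives a common record $Z$ with $\mathbb E|F(Z)|\le40\delta n+20\le60\delta n$.

Let $\pi_b$ be the probability that page $b$ is read, and put $\alpha=MtB/(rn)\in[\delta/(2r),1]$. The binary entropy of $\pi_b$ is at most $\pi_b\log(e/\pi_b)\le\pi_b\log(1/\alpha)+2\alpha$. Summing over pages,
$$H(Z\mid x)\le H(D)\le M\kappa,\qquad\text{where }\kappa=5t\log(2r/\delta)\le5t\log r\,\log(4/\delta).$$
The questions are independent and $Z$ is symmetric in them, so $I(Q^j;Z)\le\kappa$ for each $j$.

Take sets $J_j$ from Lemma 2. Put $Z^+=(Z,J_1,\dots,J_M)$ and $F^+=F(Z)\cup\bigcup_jJ_j$. Using $\log r\le w$ and $Mt\le\delta n$, we obtain
$$\mathbb E|F^+|\le\delta'n,\qquad\Pr[R(X^j)\not\subseteq F^+]\le\delta',\qquad\sum_jI(X^j;Z^+)\le23M\kappa .$$

**The posterior is smooth.** Let $Y=X^j_i$ for independent uniform $i$ and $j$. Then $Y$ is uniform on $[n]$. Put $f(v)=\Pr[Y=v\mid Z^+]$, and write $f_z$ for its value when $Z^+=z$. Let $\bar\nu^j_v$ be the law defined in Lemma 4 for the pair $(X^j,Z^+)$. Bayes' rule gives
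$$\Pr[Z^+=z]\,f_z(v)=\frac1{nM}\sum_j\bar\nu^j_v(z).$$
Convexity and Lemma 4(4) with $h=1$ now yield
$$\mathbb E\,\mathcal D_U(\sqrt f)\le\mathbb E\,\mathcal D_{[n]}(\sqrt f)\le47\kappa/k .$$
Set $\lambda=16\cdot47\kappa/(\eta k)$. Let $\mathcal H$ be the span of the eigenvectors of $\mathcal D_U$ with eigenvalue at most $\lambda$, extended by zero outside $U$. Let $g$ be the projection of $\sqrt f$ onto $\mathcal H$. Then
$$\|g\|\le1,\qquad\mathbb E\|g-1_U\sqrt f\|^2\le\eta/16 .$$

**The posterior is concentrated.** We have $\Pr[Y\in U]\ge\eta$. Exclude three events:

- $Y\notin F^+$, which has probability at most $\delta'$.
- $Y\in F^+$ and $f(Y)<1/(n\sqrt{\delta'})$, which has probability at most $\sqrt{\delta'}$.
- $Y\in U$ and $|g(Y)-\sqrt{f(Y)}|>\frac12\sqrt{f(Y)}$, which has probability at most $4\,\mathbb E\|g-1_U\sqrt f\|^2\le\eta/4$.

So with probability at least $\eta/2$ we have $|g(Y)|\ge\delta'^{-1/4}/(2\sqrt n)$. Therefore $\mathbb E|g(Y)|\ge13/(4\sqrt n)$.

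**A low-dimensional space cannot fit the sample.** For each fixed $i$, the points $Y_j=X^j_i$ are independent and uniform. Let $\sigma_j$ be independent random signs, and let $h$ range over the unit ball of $\mathcal H$. The symmetrization and contraction inequalities (Ledoux & Talagrand, 1991) state that
$$\mathbb E\sup_h\frac1M\sum_j|h(Y_j)|\le\sup_h\mathbb E|h(Y_1)|+2\,\mathbb E\sup_h\frac1M\sum_j\sigma_jh(Y_j).$$
The last supremum is the norm of the projection of $\frac1M\sum_j\sigma_j1_{Y_j}$ onto $\mathcal H$. Its square has mean $\dim\mathcal H/(Mn)$. Averaging over $i$ gives
$$\mathbb E|g(Y)|\le\frac{1+2\sqrt{\dim\mathcal H/M}}{\sqrt n}.$$
Comparing the two bounds shows that $\dim\mathcal H>M$. Hence $\lambda_{M+1}(U)\le\lambda$, as required. ∎

#### 2.2.6 Lemma 6 (Many small eigenvalues give a small cluster)

This is the trace argument of Arora et al. (2010), with a size bound independent of $n$.

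*Let $K\ge2$ and $0<\lambda\le1$. If $\mathcal D_U$ has at least $|U|/K$ eigenvalues at most $\lambda$, then some nonempty $S\subseteq U$ has $|S|\le30K^3$ and $\mathcal D_U(1_S)\le5\sqrt\lambda\,|S|$.*

*Proof.* Let $\Delta$ be the matrix of $\mathcal D_U$. Then $G=\mathrm{Id}-\Delta/2$ is symmetric, stochastic and positive semidefinite. Put $T=\lceil\ln K/\lambda\rceil$. Since $1-\lambda/2\ge e^{-\lambda}$, the trace of $G^{2T}$ shows that some $v$ satisfies
$$\|G^T1_v\|^2\ge e^{-2\lambda T}/K\ge\max\{e^{-3\lambda T},\,e^{-2}K^{-3}\}.$$
The sequence $\|G^j1_v\|^2$ is nonincreasing and starts at 1. Hence some probability vector $g=G^j1_v$ with $j<T$ has $\|Gg\|^2\ge(1-3\lambda)\|g\|^2$ and $\|g\|^2\ge e^{-2}K^{-3}$. As $\langle g,Gg\rangle\ge\|Gg\|^2$, we get $\mathcal D_U(g)\le6\lambda\|g\|^2$.

Let $h=(g-\|g\|^2/4)_+$. Its support has size at most $4/\|g\|^2\le30K^3$. Also $\|h\|^2\ge\|g\|^2/2$, so $\mathcal D_U(h)\le12\lambda\|h\|^2$. By Cauchy–Schwarz,
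$$\int_0^\infty\mathcal D_U(1_{\{h^2>u\}})\,du\le\sqrt{2\mathcal D_U(h)}\,\|h\|\le5\sqrt\lambda\int_0^\infty|\{h^2>u\}|\,du .$$
Some nonempty level set is therefore the required $S$. ∎

### 2.3 The Chunking Theorem (Pareto Frontier)

**Theorem 1.** *Fix any reasoning process. Suppose that some service has $W$ bits of weights, $s$ pages, budget $t$ and $\mathcal L_{\rm auth}\le\varepsilon$. Then there is a verbatim service with the same page size that has*

- *$O(W)$ bits of weights,*
- *budget $O(t\log^4(2nks))$, and*
- *abstention probability, and hence loss, $O(\varepsilon)$.*

*Its index can be chosen as follows.*

*(a) In general, it has at most $k|\Omega|^2\lceil n/B\rceil$ pages.*

*(b) For a graph walk, it stores each fact at most once, in at most $2n/B+1$ pages.*

In both parts, take $F_0$ and $A$ from Lemma 3 and put the facts of $F_0$ in the weights. We apply Lemma 4 with $Z=A$. Write $\kappa=1+I(X;A)=O(tL)$ and $\ell=\lceil\log k\rceil$.

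*Proof of (a).* **Index.** Let $d(i)\le\ell$ be the number of ones in the binary expansion of $i$. For $i\ge1$, let $i^-$ be $i$ with its lowest one cleared. Put $p_i(e)=\Pr[e\in A\mid X_i]$ and
$$C_i=\Big\{e:p_i(e)\ge\frac14+\frac{d(i)}{4\ell}\Big\},\qquad D_0=C_0,\qquad D_i=C_i\setminus C_{i^-}.$$
The set $D_i$ is determined by $(i,X_{i^-},X_i)$. Store each possible $D_i$ in its own $\lceil|D_i|/B\rceil$ pages. At step $i$ the service reads $D_i$. By induction, it then holds all of $C_i$.

**Budget cost.** If $i\ge1$ and $e\in D_i$, then $p_i(e)-p_{i^-}(e)>1/(4\ell)$. Total variation distance is at most $\|\sqrt{\nu_i}-\sqrt{\nu_{i^-}}\|$, so this norm also exceeds $1/(4\ell)$.

The intervals $[i^-,i]$ have at most $\ell$ different lengths, and those of equal length have disjoint interiors. Apply Lemma 4(1), and Lemma 4(2) for each event $\{e\in A\}$, to each length. This gives
$$\sum_{i\ge1}\Pr[D_i\ne\emptyset]\le64\ell^3\kappa,\qquad\sum_{i\ge1}\mathbb E|D_i|\le64\ell^3\,\mathbb E|A|.$$
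Also $\mathbb E|D_0|\le4\mathbb E|A|$. The expected number of calls is thus $O(\ell^3(\kappa+\mathbb E|A|/B))=O(tL^4)$.

**Authenticity cost.** If $\varphi(X_i)\notin F_0\cup C_i$, then $\Pr[\mathsf{miss}\mid X_i]>1/2$. By Lemma 4(3), this happens for some $i$ with probability at most $64\Pr[\mathsf{miss}]=O(\varepsilon)$. ∎

*Proof of (b).* Let $p(v,u)$ be the probability that $u\in A$ when $A$ is drawn from $\bar\nu_v$. Put
$$V=\{v\notin F_0:p(v,v)\ge3/4\}.$$
The index will store exactly the facts in $V$.

**Authenticity cost.** Every $v\notin V\cup F_0$ has $\bar p_{\mathsf{miss}}(v)>1/4$. By Lemma 4(5), the walk visits such a fact with probability $O(\varepsilon)$.

**Index.** Let $m=\lceil8\ln(nk)\rceil$ and $\mu_v=\bar\nu_v^{\otimes m}$. For a tuple $z=(A_1,\dots,A_m)$, let $\operatorname{maj}(z)$ be the set of facts lying in at least half of the $A_j$. Say that $z$ *suits* $v$ if
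$$v\in\operatorname{maj}(z)\subseteq\{u:p(v,u)\ge1/4\}.$$
For $v\in V$, Hoeffding's inequality and a union bound show that $z\sim\mu_v$ fails to suit $v$ with probability at most $ne^{-m/8}\le1/k$.

We couple these samples by correlated sampling (Kleinberg & Tardos, 2002). Draw an infinite sequence of independent uniform points $(z,\xi)$, where $z$ is a tuple and $\xi\in[0,1]$. The *label* of $v\in[n]$ is the tuple of the first point that falls in
$$\Gamma_v=\{(z,\xi):\xi\le\mu_v(z)\}.$$
This label has law $\mu_v$. Group by label those $v\in V$ that are suited by their labels, and make every other $v\in V$ a singleton.

Store each resulting part $S$ in $\lceil|S|/B\rceil$ pages, to be read when the walk first enters $S$. The expected number of calls is at most
$$\sum_S\operatorname{hit}(S)+\frac1B\sum_S|S|\operatorname{hit}(S).\tag{1}$$

**Bandwidth cost.** If $u$ and $v$ lie in the same part, then $p(v,u)\ge1/4$. So Lemma 4(5), applied to the event $\{u\in A\}$, gives $\operatorname{hit}(S)\le512\Pr[u\in A]$ for every $u\in S$. Summing over $u$, the second term of (1) is at most $512\,\mathbb E|A|/B=O(tL)$.

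**Latency cost.** We bound the first term of (1) in expectation over the labels. Unsuited facts contribute at most $k\cdot(1/k)=1$. It remains to count the distinct labels along the path.

Fix the path and put $\psi_i=\sqrt{\mu_{X_i}}$, a unit vector. For an interval $T$ of times, define
$$\operatorname{osc}(T)=\big\|\max_{i\in T}\psi_i-\min_{i\in T}\psi_i\big\|,$$
where the maximum and minimum are coordinatewise.

If $\operatorname{osc}(T)\le1/2$, the maximum has norm at most $3/2$ and the minimum has norm at least $1/2$. Thus $\bigcup_{i\in T}\Gamma_{X_i}$ has at most nine times the measure of $\bigcap_{i\in T}\Gamma_{X_i}$. Every label used during $T$ comes from a point of the union that arrives no later than the first point of the intersection. So $T$ uses at most nine labels in expectation.

Cut the path greedily into $N$ maximal intervals of oscillation at most $1/2$. Extend each interval except the last by one step. This gives $N-1$ intervals with disjoint interiors and oscillation above $1/2$.

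Any interval $[i,j]\subseteq[0,k-1]$ splits into at most $2\ell$ dyadic intervals $[c2^b,(c+1)2^b]$ with $0\le b<\ell$. Applying Cauchy–Schwarz in each coordinate, as in the Rademacher–Menshov inequality, gives
$$\frac{N-1}4\le2\ell\sum_{\text{dyadic }[i,j]\subseteq[0,k-1]}\|\psi_i-\psi_j\|^2 .$$
For product laws,
$$\|\sqrt{\mu_u}-\sqrt{\mu_v}\|^2=2\big(1-\langle\sqrt{\bar\nu_u},\sqrt{\bar\nu_v}\rangle^m\big)\le m\|\sqrt{\bar\nu_u}-\sqrt{\bar\nu_v}\|^2 .$$
There are at most $k/h$ dyadic intervals of length $h$. Stationarity and Lemma 4(4) therefore give
$$\mathbb EN\le1+32\ell^2m\kappa=O(tL^4).$$

Fix labels for which (1) is $O(tL^4)$. Finally, merge pairs of pages that are at most half full. This adds no calls and leaves at most $2n/B+1$ pages. ∎

Both verbatim services run online, since step $i$ uses only $X_0,\dots,X_i$. The service they replace was allowed to see the whole path in advance.

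### 2.4 The BAR Dichotomy (When the Trade-off Is Unavoidable)

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every uniform graph walk, every service with budget $t$, redundancy $r\in[2,n]$, weights $W\le cnw$ and $\mathcal L_{\rm auth}\le c$ satisfies*
$$\boxed{\ t\log r\ \ge\ c\,k\,\lambda_{\lceil cn/(tB)\rceil}\ }$$

*Proof.* Apply Lemma 5 with $\eta=1$ and take $c=\min\{\delta,1/C\}$. Then $\lceil cn/(tB)\rceil\le M+1$. If $M=0$, the claim holds because $\lambda_1=0$. ∎

A uniform graph walk is *$(\eta,K)$-separable* if $[n]$ has a partition into parts of size at most $K$ such that $X_0$ and $X_1$ lie in different parts with probability at most $\eta$. This depends only on $P$. A family is *hyperfinite* if for every $\eta>0$ there is a $K$ for which all its members are $(\eta,K)$-separable. For simple walks on bounded-degree graphs, made regular by loops, this is the notion of Elek (2007).

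**Theorem 3.** *Let $\mathcal G$ be any family of transition matrices with uniform stationary laws.*

*(a) If $\mathcal G$ is hyperfinite, then for every $\eta>0$ there is a page size $B$ with the following property. For every member and every depth $k$, some service with $W=0$ and one copy of each fact has zero loss and budget $1+\eta k$.*

*(b) If $\mathcal G$ is not hyperfinite, then there is a $c>0$ with the following property. For all $k\ge2$, $B\ge1$ and $r\ge2$, there are arbitrarily large members on which no service of redundancy $r$ with $W\le cnw$ has all three of*

- *reasoning depth $k$,*
- *authenticity $\mathcal L_{\rm auth}\le c$, and*
- *budget $t\le ck/\log r$.*

*Proof.* (a) Take $B=K$ and store each part within one page. A call is needed only at the start and when the walk changes parts.

(b) Choose $\eta\in(0,1/2)$ such that, for every $K$, some member is not $(2\eta,K)$-separable. Take $\delta$ and $C$ from Lemma 5. Choose $c\le\delta$ so that $\lambda:=Cc$ satisfies $10\sqrt\lambda\le\eta$.

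Given $k$, $B$ and $r$, put $K_0=kB/\delta$ and take any $K\ge\max\{r,30K_0^3\}$. Consider a member that is not $(2\eta,K)$-separable. It has $n>K$.

Suppose that a service with all three properties exists. Then $t\le k$, so in Lemma 5 we have $M\ge1$ and $M+1\ge n/K_0$. By Lemmas 5 and 6, every $U$ with $|U|\ge\eta n$ contains a nonempty $S$ with $|S|\le K$ and $\mathcal D_U(1_S)\le5\sqrt\lambda\,|S|$.

Start from $U=[n]$ and remove such sets until fewer than $\eta n$ facts remain. Make the remaining facts singletons. Removing $S$ from $U$ cuts transitions of total probability $2\mathcal D_U(1_S)/n$, so all removals together cut at most $10\sqrt\lambda\le\eta$. Transitions among the singletons have probability at most $\eta$. The member is therefore $(2\eta,K)$-separable, a contradiction. ∎

The constant in (b) does not depend on $B$. Thus, with an index of linear size, larger pages can drive the number of calls per reasoning step to zero exactly on hyperfinite families. These include bounded-degree planar graphs (Lipton & Tarjan, 1980) and exclude expanders.

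### 2.5 Discussion

The theorems quantify each of the three designs distinguished by Zhou et al.

1. **Budget–Authenticity (BA) Systems:** These must limit their depth, and Theorem 2 bounds the limit.

   On a $d$-dimensional torus, $\lambda_j=\Theta((j/n)^{2/d})$ for $j\ge2$. For fixed $d,t,r$ and large $n/B$, the depth is therefore $O(B^{2/d})$. Cubical chunks attain this order with $O(1)$ expected calls.

   On a bounded-degree expander with $kB<cn$, the depth is $O(t\log r)$, with a constant depending on the spectral gap. For $B\ge r$, storing a ball of radius $\Theta(\log r)$ around every fact attains this order.

2. **Authenticity–Reasoning (AR) Systems:** These must pay for retrieval, and Theorem 1 determines the price. For a graph walk, let $\chi$ be the minimum of $\sum_S\operatorname{hit}(S)$ over partitions of the facts into chunks of size at most $B$. With $W=0$, zero loss and $s\ge2n/B+1$ pages, the optimal budget $t^*$ over all encodings satisfies
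$$\Omega\big(\chi/\log^4(2nks)\big)\le t^*\le\chi .$$
At least one logarithm is necessary. On an expander with $k=B=r=\lfloor n^{1/3}\rfloor$, stored balls use $O(k/\log n)$ calls, while $\chi=\Omega(k)$ by Theorem 2.

3. **Budget–Reasoning (BR) Systems:** These accept errors. By Theorem 1, an error rate $\varepsilon$ can be exchanged for an abstention rate $O(\varepsilon)$ at polylogarithmic cost in calls. Every answer that is then given is correct and comes with all of its supporting facts.

### 2.6 Limitations

**Logarithmic and constant factors.** Theorem 1 is informative for long reasoning chains and small loss. Theorems 2 and 3 have no $\log n$ factors. We have not optimized the constants.

**Independent facts.** The values are incompressible and independent of the path, and the reasoning process is known when the index is built. Correlated facts can make summaries more useful than they are here.

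**Retrieval only.** Free computation makes the lower bounds hold for every architecture. The upper bounds count page reads and exclude decoding time. A search tool is charged for each page it touches.

### 2.7 Future Work

The true overhead in Theorem 1(b) lies between one and four logarithmic factors. Our proof builds its chunks from an existing service, and an efficient construction from sampled reasoning traces would make it a design method. It is also open whether a similar characterization holds when facts are correlated or change over time.
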